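# Analyses on the Minimal Improving r-Flips for the MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yagiura and Ibaraki reduced the 2 and 3-flip neighborhoods of weighted MAX SAT without overlooking any chance of improvement, and estimated the reduced sizes at a uniformly random assignment. We ask how far such a reduction can go when the decision to keep a set of variables depends only on the flip gains of its subsets. The best such rule keeps exactly the inclusion-minimal improving sets. Consider instances with $n$ variables, each in at most $t$ clauses, with arbitrary weights and clause lengths. For fixed $r\ge2$ and $n\ge t\ge 2r+2$, we show that the largest expected number of minimal improving $r$-sets at a uniformly random assignment is $\Theta(t^{r-3/2}n)$. Rules that use only the signs of the interaction coefficients, as the earlier ones do, need $\Theta(t^{r-1}n)$. For fixed $r\geq3$, the minimal sets can be listed in expected time $O(t^{r-3/2}n)$, given constant-time table access. For instances with bounded weights, bounded clause lengths and little overlap, their expected number falls to $O(t^{r/2-1}n)$. The main tool is that a threshold function of $s$ conjunctions, of any lengths, has average sensitivity at most $6\sqrt s$.

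**Keywords:** MAX SAT, local search, neighborhood, average sensitivity.

## 1 Introduction

An instance of MAX SAT consists of 0-1 variables $x_j$, $j\in N=\{1,\dots,n\}$, and nonempty clauses $C_i$ with weights $w_i\ge0$, $i\in M=\{1,\dots,m\}$. No variable appears twice in a clause. The objective $f(v)$ is the total weight of the clauses satisfied by $v\in\{0,1\}^n$. Let $t\ge1$ bound the number of clauses containing any one variable, so that $m\le tn$.

Local search with the $r$-flip neighborhood looks for a set of at most $r$ variables whose flip increases $f$. Yagiura and Ibaraki [13] expand the gain of a set $S$ into coefficients $g(v,B)$, $B\subseteq S$, and discard most sets by inspecting the signs of these coefficients. Their restriction is lossless: if some improving set exists, one is retained. For a uniformly random $v$, the retained neighborhood has expected size $O(n+m)$ for $r=2$ and $O(m+t^2n)$ for $r=3$, regardless of the clause lengths.

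Later work treats general $r$ through connectivity. Chicano, Whitley and Sutton [3] maintain the gains of connected sets when both $t$ and the clause lengths are bounded. Garvardt et al. [4] show that minimal improving flips for Max $c$-Cut are connected, and enumerate them from the connected sets of the graph. For bounded clause lengths and fixed $r$, this approach examines $O(t^{r-1}n)$ sets of size $r$. The magnitudes of the gains have also been used to discard variables [1, 4], but we know of no bound on the resulting saving. If clause lengths are unbounded and $v$ is arbitrary, the search is W[1]-hard in the parameter $r$ even for bounded $t$ (Szeider [12]).

In this paper, we determine how small a lossless restriction can be in the model of [13]. We allow any rule that decides on $S$ from the values $g(v,B)$, $B\subseteq S$. The best such rule keeps exactly the minimal improving sets. We prove that, at a uniformly random $v$, the expected number of these sets of size $r\geq2$ is at most
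$$30\cdot22^{\,r-2}\,t^{\,r-3/2}\,n$$
for every instance. For fixed $r$, unweighted 2-CNF instances attain this order. The bounds of [13] thus become $O(n+\sqrt{nm})$ for $r=2$ and $O(t^{3/2}n)$ for $r=3$. Magnitudes are essential here, since the best rule based on signs has expected size $\Theta(t^{r-1}n)$ on the worst instances.

We then give three algorithms for listing the minimal improving sets of size at most $r$, under the memory assumption of [13].

- For fixed $r\ge3$ and uniform $v$, expected time $O(t^{r-3/2}n)$ suffices. This matches the expected output size on the worst instances.
- For any $r\geq2$, if the bits of $v$ are independent and take each value with probability at least $\varepsilon$, expected time $(C/\varepsilon)^rt^{r-1}n$ suffices, with $C$ an absolute constant. The hardness in [12] therefore disappears when a constant rate of noise is applied to $v$.
- For fixed $r\ge2$, uniform $v$, and instances with bounded weights, bounded lengths and little overlap, expected time $O(tn+t^{r/2-1}n)$ suffices. This is linear in the instance size for $r\le4$.

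The proofs rest on a sensitivity bound of the type conjectured by Gotsman and Linial [5]. For polynomial threshold functions of degree $d$, Kane [6] obtained the correct exponent of $n$, and a recent preprint [9] gives $8d\sqrt n$. We need a bound in terms of the number of conjunctions alone, and prove it without these results. We borrow the idea of restricting to independent sets from Kim, Maldonado and Wellens [7]. Our bound for $r=2$, in the special case of clauses of length at most two, is implicit in the proof of their Theorem 1.3. Minimal improving pairs also correspond, apart from ties, to reciprocal sign epistasis, whose frequency in random fitness landscapes is computed in [10].

As in [13], the expectations are taken over the assignment. We make no claim about the distribution of the assignments visited during a run of local search.

## 2 Preliminaries

Let $VI_i$ be the set of variables of $C_i$, and let $CI_j$ be the set of clauses containing variable $j$. Let $P_i(v)\subseteq VI_i$ consist of the variables whose literals in $C_i$ are true under $v$. Write $v\updownarrow S$ for $v$ with the variables in $S$ flipped, and put $\Delta f(v,S)=f(v\updownarrow S)-f(v)$. For nonempty $B\subseteq N$, let
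$$g(v,B)=\sum_{i:\;P_i(v)\subseteq B\subseteq VI_i}(-1)^{|B|-|P_i(v)|+1}w_i .\tag{1}$$
Lemma 3.1 of [13] states that
$$\Delta f(v,S)=\sum_{\emptyset\ne B\subseteq S}g(v,B).\tag{2}$$

A set $S$ is *improving* at $v$ if $\Delta f(v,S)>0$. It is *minimal* if it is improving and none of its proper subsets is. Let $I_r(v)$ be the family of minimal sets of size $r$.

A *local rule* decides whether to keep $S$ from the numbers $g(v,B)$, $\emptyset\neq B\subseteq S$. A *sign rule* uses only their signs. The restrictions in [13] are sign rules. A rule is *lossless* for radius $r$ if, for every instance and every $v$ having an improving set of size at most $r$, it keeps at least one such set.

**Lemma 2.1** *A local rule is lossless for radius $r$ if and only if it always keeps every minimal set of size at most $r$.*

**Proof:** Every improving set contains a minimal one, which gives sufficiency. Conversely, let $S$ be minimal at $v$. For each $j\notin S$, add a unit clause on $x_j$ that is true under $v$ and has weight larger than $\sum_iw_i$. This does not change $g(v,B)$ for $B\subseteq S$, and it makes $S$ the only improving set. The rule must therefore keep $S$. □

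By (2), keeping exactly the minimal sets is itself a local rule, so it is the best one.

Call a nonempty set $S$ *connected* at $v$ if, for every partition of $S$ into two nonempty parts, some $B\subseteq S$ with $g(v,B)\ne0$ meets both parts. Let $G(v,S)$ be the graph on $S$ that joins two variables when they lie in a common clause $C_i$ with $P_i(v)\subseteq S$.

**Lemma 2.2** *Every minimal set is connected. If $S$ is connected, then so is the graph $G(v,S)$.*

**Proof:** If a partition $S=A\cup A'$ violates the definition, then $\Delta f(v,S)=\Delta f(v,A)+\Delta f(v,A')$ by (2), so $S$ is not minimal. The second claim follows from (1). □

For $0<\varepsilon\le1/2$, we call $v$ *$\varepsilon$-random* if its bits are independent and each takes both values with probability at least $\varepsilon$. Unless stated otherwise, $v$ is uniform. When $r$ is said to be fixed, the constants in $O$, $\Omega$ and $\Theta$ may depend on $r$.

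## 3 Sizes of the Restricted Neighborhoods

### 3.1 Sensitivity of the Flip Gain

For a real function $p$ on $\{0,1\}^n$, call $k$ *sensitive* for $p$ at $v$ if exactly one of $p(v)$ and $p(v\updownarrow\{k\})$ is positive. Let $\sigma(p,v)$ be the number of such $k$.

**Lemma 3.1** *Let $p$ be a real linear combination of $s$ conjunctions of literals, of lengths $a_1,\dots,a_s$. Then*
$$E(\sigma(p,v))\le2\Big(\sum_{i=1}^sa_i^2\,(3/4)^{a_i}\Big)^{1/2}\le6\sqrt s .$$

**Proof:** We first show that
$$E(\sigma(p,v))\le\Big(\sum_ia_i^2\Big)^{1/2}.\tag{3}$$
Form a graph on the variables that appear in $p$, joining two of them if they share a conjunction. Let $d_k$ be the degree of $k$, so that $\sum_k(d_k+1)\le\sum_ia_i^2$. Let $q_k$ be the probability that $k$ is sensitive. Put $h=1$ where $p>0$ and $h=-1$ elsewhere.

Let $J$ be an independent set of the graph, and fix all variables outside $J$. Then $p$ is affine, so $h$ is nondecreasing or nonincreasing in each remaining variable. The conditional probability that $k\in J$ is sensitive therefore equals $|E(h\cdot(-1)^{v_k})|$, with the expectation taken over the variables in $J$. By Bessel's inequality, the squares of these numbers sum to at most 1. Averaging over the fixed variables and using convexity, we get $\sum_{k\in J}q_k^2\le1$.

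As in the proof of the Caro–Wei bound [2], order the vertices at random and let $J$ consist of those that precede all their neighbors. Then $J$ is independent and $Pr(k\in J)=1/(d_k+1)$. Hence
$$\sum_k\frac{q_k^2}{d_k+1}\le1,$$
and the Cauchy–Schwarz inequality gives (3).

Next, declare each variable free with probability $1/2$, independently of the others and of $v$. The expected number of free sensitive variables is $E(\sigma(p,v))/2$. Condition on the free set and on the values of the other variables, and apply (3) to the restricted function. The $i$-th conjunction remains nonzero with probability $(3/4)^{a_i}$, and its length does not grow. Concavity of the square root gives the first inequality of the lemma. The second follows from $a^2(3/4)^a<7$. □

The majority function shows that the order $\sqrt s$ cannot be improved.

The indicator that a clause is false is a conjunction. For a fixed set $A$, the function $v\mapsto\Delta f(v,A)$ is thus a combination of at most $2|A|t$ conjunctions, two for each clause meeting $A$. Consequently,
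$$E\big(\sigma(\Delta f(\cdot,A),v)\big)\le9\sqrt{|A|\,t}.\tag{4}$$
The same bound holds within any subcube, if only its free variables are counted.

### 3.2 Number of Connected Sets

A *skeleton* of size $q$ is a pair $(A,T)$ with $A\subseteq N$ and $T\subseteq M$ such that:

- $|A|=q$ and $|T|\le q-1$;
- every clause in $T$ meets $A$;
- joining two variables of $A$ whenever they share a clause of $T$ gives a connected graph.

Put $U(A,T)=\big(\bigcup_{i\in T}VI_i\big)\setminus A$. Long clauses create many skeletons, but they also make $U(A,T)$ large. We quantify this by comparison with a branching process, in the manner of Moser and Tardos [8].

**Lemma 3.2** *For $0<z<1$, the skeletons of size $q$ satisfy*
$$\sum_{(A,T)}z^{|U(A,T)|}\le\frac{en}{q}\left(\frac{e(t+1)}{1-z}\right)^{q-1}.$$

**Proof:** Fix a variable $j$ and run the following random process. Initially only $j$ is seen, and it is marked. While some unexamined clause contains a marked variable, examine the first such clause and select it with probability $1/(t+1)$. When a clause is selected, each of its unseen variables becomes seen and is marked with probability $1-z$. The output is the set of marked variables together with the set of selected clauses.

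Let $(A,T)$ be a skeleton with $j\in A$. Consider the run in which an examined clause is selected exactly when it is in $T$, and a seen variable is marked exactly when it is in $A$. By connectivity, this run outputs $(A,T)$. It examines at most $qt$ clauses, and its unmarked seen variables form $U(A,T)$. Since $(t/(t+1))^t\ge1/e$, its probability is at least
$$(1-z)^{q-1}\,z^{|U(A,T)|}\,(t+1)^{-(q-1)}\,e^{-q}.$$
These probabilities sum to at most 1. Summing over $j$ counts each skeleton $q$ times. □

**Lemma 3.3** *For an $\varepsilon$-random $v$, the expected number of connected sets of size $q$ is at most $3n(6t/\varepsilon)^{q-1}$.*

**Proof:** If $S$ is connected, choose one clause for each edge of a spanning tree of $G(v,S)$. This gives a skeleton $(S,T)$ with $P_i(v)\subseteq S$ for all $i\in T$. That condition prescribes the value of every variable in $U(S,T)$, so it has probability at most $(1-\varepsilon)^{|U(S,T)|}$. Apply Lemma 3.2 with $z=1-\varepsilon$. □

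### 3.3 Number of Minimal Sets

We now show that the last variable of a minimal set contributes only a factor of order $\sqrt t$.

**Lemma 3.4** *For every instance and every $r\ge2$,*
$$E(|I_r(v)|)\le30\cdot22^{\,r-2}\,t^{\,r-3/2}\,n.$$
*Moreover, $E(|I_2(v)|)\le11\sqrt{nm}$. For an $\varepsilon$-random $v$, the first bound holds with an extra factor $\varepsilon^{-r}$.*

**Proof:** Let $S\in I_r(v)$. Take a spanning tree of $G(v,S)$, let $k$ be a leaf, and put $A=S\setminus\{k\}$. Choosing clauses for the remaining edges gives a skeleton $(A,T)$ of size $r-1$ with
$$P_i(v)\subseteq A\cup\{k\}\quad\text{for all } i\in T.\tag{5}$$
By minimality,
$$\Delta f(v,A)\le0<\Delta f(v,S)-\Delta f(v,\{k\})=\Delta f(v\updownarrow\{k\},A).$$
Thus $k$ is sensitive for $\Delta f(\cdot,A)$ at $v$.

Fix the skeleton, and write $U=U(A,T)$ and $y=|U|$. We bound the expected number of sensitive $k\notin A$ that satisfy (5).

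*Case 1* ($k\in U$): Condition (5) prescribes the other $y-1$ variables of $U$. These $k$ contribute at most $y2^{1-y}\le2(3/4)^y$ in total.

*Case 2* ($k\notin U$): Condition (5) says that $P_i(v)\subseteq A$ for all $i\in T$, which does not depend on $k$. This event is either empty or a subcube of probability $2^{-y}$ that fixes exactly $U$. By (4) within the subcube, these $k$ contribute at most $2^{-y}\cdot9\sqrt{(r-1)t}$.

The two cases together give at most $11\sqrt{(r-1)t}\,(3/4)^y$. Lemma 3.2 with $z=3/4$ now yields
$$E(|I_r(v)|)\le11\sqrt{(r-1)t}\cdot\frac{en}{r-1}\,\big(4e(t+1)\big)^{r-2}\le30\sqrt t\,n\,(22t)^{r-2}.$$

For $r=2$, either element of $S$ can serve as $k$, so $2|I_2(v)|\le\sum_j\sigma(\Delta f(\cdot,\{j\}),v)$. By Lemma 3.1, the Cauchy–Schwarz inequality and $a^3(3/4)^a<57$,
$$E(|I_2(v)|)\le\sum_j\Big(2\sum_{i\in CI_j}|C_i|^2(3/4)^{|C_i|}\Big)^{1/2}\le\sqrt{114\,nm}.$$

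Finally, an $\varepsilon$-random $v$ can be generated as follows. Each variable is independently declared free with probability $2\varepsilon$. Free variables receive uniform values, and the others receive suitably biased values. Given $v$, the variables are free independently, each with probability at least $\varepsilon$. A minimal set of free variables remains minimal in the instance obtained by fixing the other variables. The uniform bound applies to that instance, and hence bounds $\varepsilon^rE(|I_r(v)|)$. □

### 3.4 Lower Bounds

**Lemma 3.5** *Fix $r\ge2$ and let $n\ge t\ge2r+2$. There is an instance with unit weights and clauses of length two for which $E(|I_r(v)|)=\Omega(t^{r-3/2}n)$. On this instance, every lossless sign rule keeps $\Omega(t^{r-1}n)$ sets in expectation.*

**Proof:** Let $b$ be the largest integer with $2(b-1)\le t$ and $b\equiv r-1\pmod2$. Then $b\ge r+1$ and $b=\Theta(t)$. Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ variables. For every ordered pair $j\ne k$ in a block, take the clause $\{x_j,\overline x_k\}$.

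A block with $s$ ones has $s(b-s)$ false clauses. Flipping $q$ of its ones therefore gains
$$q\,(q+b-2s).\tag{6}$$
If $s=(b+r-1)/2$, this is $q(q-r+1)$, and all $\binom sr=\Omega(b^r)$ sets of $r$ ones are minimal. This value of $s$ has probability $\Omega(b^{-1/2})$. Summing over the blocks proves the first claim.

With probability $\Omega(1)$, a block has $s\ge\max\{r,\,b/2+1\}$. By (2) and (6), every set of $r$ ones in such a block has negative coefficients on singletons, positive coefficients on pairs, and zero coefficients on larger subsets.

The same signs occur for a minimal set in another instance. Take a single block of $r$ variables, all equal to 1, and add the unit clauses $\{\overline x_j\}$ with weight $1/2$. Flipping $q$ variables then gains $q(q-r+1/2)$. By Lemma 2.1, a lossless sign rule must keep every $r$-set with these signs. This amounts to $\Omega(b^r)$ sets per block in expectation. □

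Keeping the connected sets is a lossless sign rule by Lemma 2.2. Together with Lemmas 2.1 and 3.3–3.5, this proves the following theorem.

**Theorem 3.1** *Fix $r\ge2$ and let $n\ge t\ge2r+2$. Measure a rule by the expected number of sets of size at most $r$ that it keeps at a uniformly random $v$, maximized over instances with $n$ variables and at most $t$ appearances of each. The best lossless local rule keeps $\Theta(t^{r-3/2}n)$ sets. The best lossless sign rule keeps $\Theta(t^{r-1}n)$ sets.*

Randomness of $v$ is needed for the saving. If every block above has $(b+r-1)/2$ ones, then $|I_r(v)|=\Omega(t^{r-1}n)$.

## 4 Listing the Minimal Sets with Memory

We adopt the memory model of [13].

**Assumption 4.1** *Arithmetic on weights takes unit time. A table indexed by sets of at most $r$ variables can be accessed in time polynomial in $r$, and hence in constant time for fixed $r$.*

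Hashing provides such access in expected time. All running times below include the construction of the tables.

### 4.1 Growing Connected Sets

Call $B$ *stored* if $1\le|B|\le r$ and $g(v,B)\ne0$. The stored sets and their coefficients are computed clause by clause from (1). For an $\varepsilon$-random $v$, a clause of length $a$ contributes to at most
$$\sum_{b=1}^r\binom ab(1-\varepsilon)^{a-b}\le\sum_{b=1}^r\varepsilon^{-b}\le2\varepsilon^{-r}\tag{7}$$
sets in expectation. For every stored $B$ and every nonempty $B'\subseteq B$, we put $B$ in a list $L(B',|B|)$. The expected time for all of this is $2^{O(r)}\varepsilon^{-r}tn$.

The following algorithm starts from a family of connected sets of size at most $r$, called *seeds*.

**Algorithm GROW**

1. Declare all seeds found.
2. Process each found set $A$ once, as follows. For every nonempty $B'\subseteq A$, every $b\le r-|A|+|B'|$ and every $B\in L(B',b)$, declare $A\cup B$ found.
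3. Test each found set by (2), and output the minimal ones.

**Lemma 4.1** *GROW finds exactly the connected sets of size at most $r$ that contain a seed. Its running time is $2^{O(r)}$ times their number.*

**Proof:** Step 2 forms precisely the unions $A\cup B$ of size at most $r$ in which $B$ is stored and meets $A$. These unions are connected. If a found set $A$ is properly contained in a connected set $S$ with $|S|\le r$, then some stored $B\subseteq S$ meets both $A$ and $S\setminus A$. Hence $S$ is eventually found.

Each scanned list entry corresponds to three subsets $A,B,B'$ of the found set $A\cup B$. Thus at most $8^r$ entries are charged to any found set. The remaining work is $2^{O(r)}$ per set. □

Taking all singletons as seeds and applying Lemma 3.3, we obtain the following.

**Theorem 4.1** *Under Assumption 4.1, for every $r\ge2$ and every $\varepsilon$-random $v$, all minimal sets of size at most $r$ can be listed in expected time $(C/\varepsilon)^r\,t^{r-1}n$, where $C$ is an absolute constant.*

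For constant $t$ and $\varepsilon$, this is polynomial even for $r=O(\log n)$, with no bound on the clause lengths.

### 4.2 Restriction of the Seeds

In this subsection, $r\ge3$ is fixed and $v$ is uniform. Write $g_j=g(v,\{j\})$, $g_{jk}=g(v,\{j,k\})$ and $N_j^+=\{k\ne j\mid g_{jk}>0\}$. Minimal singletons are read directly from the table. For larger sets, we use two kinds of seeds:

(a) the stored sets with at least three elements;

(b) the sets $\{j\}\cup K\cup\{k\}$ with $K\subseteq N_j^+$, $|K|\le r-2$ and $k\in N_j^+\setminus K$, such that
$$g_j+\sum_{h\in K}g_{jh}\;\le\;0\;<\;g_j+\sum_{h\in K}g_{jh}+g_{jk}.\tag{8}$$

Both kinds are connected.

**Lemma 4.2** *Every minimal set $S$ with $2\le|S|\le r$ contains a seed.*

**Proof:** Suppose that $S$ contains no seed of kind (a), and take any $j\in S$. Then $g_j\le0$, while
$$0<\Delta f(v,S)-\Delta f(v,S\setminus\{j\})=g_j+\sum_{h\in S\setminus\{j\}}g_{jh}.$$
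Add the positive terms $g_{jh}$ to $g_j$ one at a time. The first step at which the sum becomes positive gives (8). □

To generate the seeds of kind (b), sort each $N_j^+$ by decreasing $g_{jk}$. For each $K$ satisfying the left inequality of (8), scan the sorted list until the right inequality fails. A seed arises from $O(1)$ triples $(j,K,k)$. Apart from time proportional to the number of seeds, the cost is therefore
$$O\Big(\sum_j\big(1+|N_j^+|^{3/2}+|N_j^+|^{r-2}\big)\Big),\tag{9}$$
where the exponent $3/2$ covers the sorting.

To count the sets grown from these seeds, we need a tail bound on degrees. For an assignment $u$, call $C_i$ *weak* if $|P_i(u)|\le2r$. Let $\Gamma(u)$ be the graph on $N$ joining variables that share a weak clause. Let $d_k(u)$ be one plus the degree of $k$. Let $D_j(u)$ be the largest $d_k(u)$ among the vertices $k$ within distance $r$ of $j$.

**Lemma 4.3** *There is a constant $\beta$, depending only on $r$, such that for uniform $u$ and every $j$,*
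$$E\big(D_j^{2r}\cdot\mathbf 1[D_j>\beta t]\big)=O(1).$$

**Proof:** If $Y$ counts the true literals among $y$ literals on distinct variables, then
$$Pr(Y\le c)\le2^cE(2^{-Y})=2^c(3/4)^y.$$
In particular, $C_i$ is weak with probability at most $4^r(3/4)^{|C_i|}$.

If $d_k>x\ge1$, the weak clauses in $CI_k$ cover more than $x$ variables. Fix a subfamily of $CI_k$ covering more than $x$ variables, and choose one of its literals for each covered variable. If all its clauses are weak, at most $2rt$ of the chosen literals are true. A union bound over the subfamilies gives
$$Pr(d_k>x)\le2^{(2r+1)t}(3/4)^x.$$

If $D_j>x$, there is a walk from $j$ through at most $r$ weak clauses that ends at some $k$ with $d_k>x$. For a fixed walk, this is an intersection of at most $r+1$ events. Its probability is at most the product of their probabilities, each raised to the power $1/(r+1)$.

A step of the walk chooses one of at most $t$ clauses and then a variable in it. Put $c=\max_{a\geq1}a\,(4^r(3/4)^a)^{1/(r+1)}$, which is finite and at least 1. Summing over the walks gives
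$$Pr(D_j>x)\le(r+1)(ct)^r\big(2^{(2r+1)t}(3/4)^x\big)^{1/(r+1)}.$$
For sufficiently large $\beta$ and all $x\ge\beta t$, the right side is $O(e^{-\gamma x})$, where $\gamma>0$ depends only on $r$. The lemma follows. □

**Lemma 4.4** *With the seeds (a) and (b), GROW finds $O(t^{r-3/2}n)$ sets in expectation.*

**Proof:** We use two observations. First, if $u$ differs from $v$ in at most $r$ variables, then every set stored at $v$ is a clique of $\Gamma(u)$ by (1). Every found set is therefore connected in $\Gamma(u)$. Second, a connected $q$-set of $\Gamma(u)$ containing $j$ has $O(D_j(u)^{r-q})$ connected supersets of size at most $r$.

*Case 1* (found sets containing a seed of kind (a)): Let $X_j$ count the seeds of kind (a) that contain $j$. By (7), $E(X_j)=O(t)$. Also $X_j=O(D_j(v)^{r-1})$ for every $v$. The number of found sets in this case is $O(\sum_jX_jD_j(v)^{r-3})$. Splitting according to whether $D_j\le\beta t$ and applying Lemma 4.3, we bound its expectation by $O(t^{r-2}n)$.

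*Case 2* (the other found sets): Such a set $S$ contains a seed of kind (b), given by some $(j,K,k)$. All coefficients on subsets of $S$ with three or more elements vanish. Put $u=v\updownarrow K$. By (2), condition (8) then reads
$$\Delta f(u,\{j\})\le0<\Delta f(u\updownarrow\{k\},\{j\}).$$
So $k$ is sensitive for $\Delta f(\cdot,\{j\})$ at $u$, and it is adjacent to $j$ in $\Gamma(u)$.

Let $Y_j(u)\le D_j(u)$ count the neighbors of $j$ in $\Gamma(u)$ that are sensitive in this way. A pair $(u,S)$ arises from at most $2^r$ assignments $v$, since $K\subseteq S$. Summing over all $v$, we find that the expected number of sets in this case is
$$O\Big(\sum_jE\big(Y_j(u)\,D_j(u)^{r-2}\big)\Big)$$
with $u$ uniform. By (4) and Lemma 4.3, each term is at most $9\sqrt t\,(\beta t)^{r-2}+O(1)$. □

Since $|N_j^+|\le D_j(v)$, Lemma 4.3 also bounds the expectation of (9) by $O(t^{r-3/2}n)$. Building the tables costs $O(tn)$. We have proved the following theorem.

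**Theorem 4.2** *Under Assumption 4.1, for fixed $r\ge3$ and uniformly random $v$, all minimal sets of size at most $r$ can be listed in expected time $O(t^{r-3/2}n)$, for arbitrary weights and clause lengths. For $n\ge t\ge2r+2$, there are instances whose expected output size is of the same order.*

### 4.3 Instances with Little Overlap

In Lemma 3.5, the variables of a block have nearly the same neighbors, so a single event of probability $\Theta(t^{-1/2})$ makes all their gains small. When neighbors are mostly distinct, this factor is saved once for each flipped variable.

For $j\in S$, call a clause $i\in CI_j$ *private* for $(j,S)$ if $|C_i|\ge2$ and each of its other variables lies outside $S$ and in no other clause meeting $S$. For fixed $r$ and $\kappa$, call an instance *$\kappa$-spread* if:

1. all clauses have length at most $\kappa$ and weight in $[1,\kappa]$;
2. any two variables share at most $\kappa$ clauses;
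3. every pair $(j,S)$ with $j\in S$ and $|S|\le r$ has at least $t/\kappa$ private clauses.

We use the Kolmogorov–Rogozin inequality [11] in the following form. Suppose that each of $s$ independent random variables falls in any given closed interval of length $1/2$ with probability at most $1-\alpha$. Then their sum falls in any such interval with probability $O((\alpha s)^{-1/2})$.

**Theorem 4.3** *Fix $r\ge2$ and $\kappa$. For a $\kappa$-spread instance and uniformly random $v$, we have $E(|I_r(v)|)=O(t^{r/2-1}n)$. Under Assumption 4.1, all minimal sets of size at most $r$ can be listed in expected time $O(tn+t^{r/2-1}n)$. The constants depend on $r$ and $\kappa$.*

**Proof:** Call $j$ *soft* if $-2\kappa^2r<g(v,\{j\})\le0$. Let $S$ be minimal with $2\le|S|\le r$, and let $j\in S$. Then
$$\Delta f(v,\{j\})\le0<\Delta f(v\updownarrow(S\setminus\{j\}),\{j\}).$$
These two gains differ only through the at most $\kappa(r-1)$ clauses that contain $j$ and another element of $S$. Each such clause accounts for a difference of at most $2\kappa$. Hence every element of $S$ is soft.

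Now fix any set $S$ of size $q\le r$. Condition on all variables except those outside $S$ that lie in its private clauses. For $j\in S$, the gain $g(v,\{j\})$ is then a constant plus $\sum_i\pm w_iZ_i$. The sum is over the clauses private for $(j,S)$, and $Z_i$ indicates that the other literals of $C_i$ are false.

All the $Z_i$ are independent, including those for different $j$, and their means lie in $[2^{1-\kappa},1/2]$. By the Kolmogorov–Rogozin inequality, all elements of $S$ are soft with probability $O(t^{-q/2})$.

The graph joining variables that share a clause has degree at most $\kappa t$, so it has $O(t^{q-1}n)$ connected $q$-sets. The expected number consisting of soft variables is thus $O(t^{q/2-1}n)$. This proves the first claim. For the second, read the minimal singletons from the table. Then run GROW from the soft singletons, using only the stored sets all of whose elements are soft. □

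**Note:** Random $k$-SAT instances are spread over a wide range of densities. Fix $k\ge2$ and $\delta>0$. Choose the variable sets of the clauses as independent uniform $k$-sets, with any signs and any weights in a fixed interval $[1,W]$. Suppose that $d=km/n$ satisfies $\log^2n\le d\le n^{1-\delta}$.

With probability $1-o(1)$, every variable appears between $d/2$ and $2d$ times, so we may take $t=\lfloor 2d\rfloor$. A given pair of variables shares more than $\kappa$ clauses with probability $O(n^{-\delta\kappa})$. Condition 2 therefore holds with probability $1-o(1)$ if $\delta\kappa>2$.

For condition 3, fix $S$ and condition on the intersections of the clauses with $S$, assuming that at most $2rd$ clauses meet it. Reveal the other variables of these clauses one at a time. There are at most $2rkd$ draws, and each repeats an earlier one with probability $O(n^{-\delta})$. The probability of at least $d/16$ repetitions is at most $2^{2rkd}\,O(n^{-\delta})^{d/16}=o(n^{-r})$, which permits a union bound over $S$. A repetition spoils at most two clauses, so each $j\in S$ retains at least $d/2-d/8-\kappa r\ge t/8$ private clauses. The instance is thus $\kappa$-spread for a constant $\kappa$ with probability $1-o(1)$.

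## 5 Conclusion

We determined the expected size of the best lossless restriction of the $r$-flip neighborhood, among local rules, for fixed $r\ge2$ and a uniformly random assignment. On the worst instances it is $\Theta(t^{r-3/2}n)$, compared with $\Theta(t^{r-1}n)$ for rules based on signs. For $r\ge3$ and constant-time table access, the retained sets can be listed in expected time of the same order. On spread instances, the expected number of minimal $r$-sets is only $O(t^{r/2-1}n)$.

Two questions remain. One is whether rules that compare different candidate sets can find a single improving set faster than all minimal sets can be listed. The other is for which instances these estimates also describe the assignments that local search actually visits.
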